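# Sharp error bounds for the Cox product formula for job tenures when the vacancies are fixed

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a group of employees wins a promotion case, damages depend on how long each would have held the higher position under fair treatment. Pan and Gastwirth (2013a) obtain these restricted mean tenures from the product of two Cox survival functions, treating employees as independent. Employees, however, compete for a limited number of openings. We ask how wrong the product formula can be once its baseline hazard is chosen to fill each opening exactly once.

Suppose that $K$ vacancies occur on fixed dates and are filled with probabilities proportional to arbitrary nonrandom, time-varying weights. Suppose also that retirements are independent of one another and of promotions, and that no jump of the formula's promotion hazard exceeds $1/m$, where $m\ge1$. We prove that the errors in the status probabilities, summed over all employees, are at most an absolute constant times
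$$\frac{K+\bar R}{m}\,\log\{1+\min(K/m,\,m)\},$$
where $\bar R$ is the expected number of retirements. No stability or mixing condition is needed. Without retirement, this order is attained for every $K\ge2$ and $m\ge1$, even when all eligible candidates are equally likely to be chosen. In that case the worst error per vacancy over long periods has order $m^{-1}\log(1+m)$. The constants are not optimized, and the results concern the order of the error.

## 1. Introduction

A court that finds discrimination in promotion must decide what the victims would otherwise have earned. In *Alexander v. Milwaukee* (474 F.3d 437, 7th Cir. 2007), seventeen White-male police lieutenants showed that they had been treated unfairly in promotions to captain. The appellate court required the awards to reflect the chance of promotion each plaintiff had lost, because there had been more candidates than openings. A statistical calculation of these chances should respect the same limit on openings.

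Pan and Gastwirth (2013a, 2013b) brought survival analysis to this problem. In the first of these papers, promotion and retirement follow Cox models in calendar time [Cox (1972)]. The probability that an officer is still a lieutenant is the product of the two survival functions, evaluated with the group indicator set to zero. Integrating the status probabilities gives the restricted mean times spent as a lieutenant, as a captain and in retirement. The theory assumes independent officers, and the fitted baseline hazard is kept when the indicator is changed.

If the treatment of a whole group changes while the vacancies stay the same, the baseline must change too. Exactly one baseline makes the product formula fill each vacancy once, and it is easy to compute. Even with this baseline the formula is an approximation, since it replaces a random pool of competitors by its predicted composition. An error at one vacancy alters the predicted pool at later ones. This paper determines how much error can accumulate.

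Approximations of this kind have a long history. For successive sampling with constant weights, Rosén (1972) studied inclusion probabilities of exponential form, calibrated to the sample size. Fagin (1977) used a similar calibration for computer caches. General mean-field limits go back to Kurtz (1970), and Gast (2017) showed that their bias is of order $1/n$ for $n$ interacting objects.

The closest results known to us concern heterogeneous objects. Allmeier and Gast (2022) bound the error in each object's state probabilities by $O(1/n)$ for polynomial interactions, with a constant that depends on the time horizon. Ying (2026a, 2026b) treats the steady state under exponential stability, and his second paper also assumes bounds on the first two derivatives of the flow. Delarue and Tse (2021) obtain bounds uniform in time for diffusions from ergodic estimates on the linearized dynamics. These results do not cover a promotion system with arbitrary weights. Such a system need not have a steady state, and a perturbation need not decay: when an extra candidate is promoted, someone else remains a lieutenant in his place.

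We show that no stability assumption is needed. Under the conditions of Section 3, the summed error is bounded in terms of the number of vacancies, the expected number of retirements and the depth of the candidate pools. Without retirement, we find its worst-case order for all values of the other two quantities. The answer contains a logarithm that cannot be removed, although it does not appear in the usual $1/n$ rates.

The proof uses the standard comparison of a random process with a deterministic flow, as in Gast (2017) and Allmeier and Gast (2022). The new step is a bound on the second derivatives of the flow that holds over any horizon. It comes from following two independent chains of displaced candidates and charging their interactions to a convex function of $x\log x$ type. The use of a bounded potential to pay for interactions is borrowed from Glimm (1965).

Section 2 defines the formula and Section 3 states the error bounds. Section 4 describes the promotion systems for which the error is largest. Section 5 returns to the motivating case, and Section 6 discusses the scope of the results. The proofs are in the Appendix.

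## 2. Proposed formula

There are $n$ officers, and the compensation period is $[\tau_0,\tau_1]$. Vacancies occur on dates $\tau_0\le t_1\le\cdots\le t_K\le\tau_1$, where $K\ge1$. Vacancies with the same date are filled in order. Officer $i$ becomes a lieutenant on date $P_{1i}\le\tau_1$ and has weight $w_{ik}\ge0$ at vacancy $k$, with weight zero denoting ineligibility. Under the Cox model with discrimination removed,
$$w_{ik}=I(P_{1i}\le t_k)\exp\{\beta'\tilde X_i(t_k)\},$$
where $\tilde X_i$ is the covariate vector with the group indicator set to zero. Our results do not require this form.

Officer $i$ retires on the random date $R_i$, which may be infinite. Put
$$S_i^R(t)=\Pr(R_i>t),\qquad \bar R=\sum_{i=1}^n\Pr(R_i\le\tau_1).$$
Let $\mathcal A_k$ be the set of officers who have not been promoted before vacancy $k$ and have $R_i>t_k$. Given the past, the vacancy goes to $i\in\mathcal A_k$ with probability
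$$\frac{w_{ik}}{\sum_{j\in\mathcal A_k}w_{jk}}. \tag{1}$$
It stays unfilled if the denominator is zero. Expression (1) is the contribution of a promotion to the partial likelihood [Cox (1975)].

Let $p_i(t)$ be the probability that officer $i$ has been neither promoted nor retired by time $t$. The probability of being a serving captain is then $S_i^R(t)-p_i(t)$.

A product formula with baseline jumps $\lambda_1,\ldots,\lambda_K$ has promotion survival probabilities
$$S^P_{i,k}=\prod_{j\le k}(1-w_{ij}\lambda_j),\qquad S^P_{i,0}=1.$$
It awards vacancy $k$ to officer $i$ with probability $S_i^R(t_k)S^P_{i,k-1}w_{ik}\lambda_k$. These probabilities sum to one precisely when
$$\lambda_k=\Big\{\sum_{i=1}^n w_{ik}\,S_i^R(t_k)\,S^P_{i,k-1}\Big\}^{-1}. \tag{2}$$
Equation (2) determines the jumps one after another in $O(nK)$ operations. It is the estimator of Breslow (1974) with each observed at-risk indicator replaced by its predicted value. Write $r_{ik}=w_{ik}\lambda_k$ and
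$$q_i(t)=S_i^R(t)\prod_{k:\,t_k\le t}(1-r_{ik}). \tag{3}$$
We call (2) and (3) the *balanced formula*.

With $\tau_{0i}=\max(\tau_0,P_{1i})$, the restricted mean tenures are
$$E(T_i^{\rm lt})=\int_{\tau_{0i}}^{\tau_1}p_i(t)\,dt,\qquad E(T_i^{\rm cap})=\int_{\tau_{0i}}^{\tau_1}\{S_i^R(t)-p_i(t)\}\,dt.$$
Their approximations $\tilde E(T_i^{\rm lt})$ and $\tilde E(T_i^{\rm cap})$ use $q_i$ in place of $p_i$. The mean time in retirement depends only on $S_i^R$ and needs no approximation.

## 3. Finite-sample properties

We use three conditions.

(a) The vacancy dates and weights are nonrandom, and selections follow (1).

(b) The retirement dates are independent of one another and of the randomization used in the selections.

(c) Each sum in (2) is positive, and $r_{ik}\le1/m$ for all $i$ and $k$, where $m\ge1$.

Condition (b) corresponds to the independence of promotion and retirement assumed by Pan and Gastwirth (2013a). Condition (c) says that the predicted pool has at least $m$ times the weight of any one candidate. We call $m$ the *depth*. When eligible candidates have equal weights, $m$ can be taken to be the smallest predicted pool size. The condition is checked while computing (2). The actual pool may be much smaller than predicted, or even empty.

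Define
$$\Delta(t)=\sum_{i=1}^n|p_i(t)-q_i(t)|,\qquad \mathcal L(K,m)=\log\{1+\min(K/m,\,m)\}.$$

**Theorem 1.** *There is an absolute constant $C$ such that, under conditions (a) to (c),*
$$\sup_{\tau_0\le t\le\tau_1}\Delta(t)\le C\,\frac{K+\bar R}{m}\,\mathcal L(K,m).$$

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every $K\ge2$, every $m\ge1$ and any vacancy dates, there is a system satisfying (a) to (c) in which*
$$\Delta(t_K)\ge c\,\frac Km\,\mathcal L(K,m).$$
*In this system nobody retires, all weights are $0$ or $1$, and each officer is eligible for a block of consecutive vacancies.*

For systems without retirement and $m\ge2$, the two theorems give the following orders.

| Number of vacancies | Worst summed error |
|---|---|
| $2\le K\le m$ | $K^2/m^2$ |
| $m\le K\le m^2$ | $(K/m)\log(1+K/m)$ |
| $K\ge m^2$ | $(K/m)\log m$ |

While $K+\bar R$ is comparable to $m$, the formula misallocates a bounded number of expected promotions across the entire workforce. Over longer periods the bound per vacancy or retirement grows logarithmically and then stops growing.

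**Corollary.** *Under conditions (a) to (c),*
$$\sum_{i=1}^n\big|\tilde E(T_i^{\rm cap})-E(T_i^{\rm cap})\big|\le C(\tau_1-\tau_0)\,\frac{K+\bar R}{m}\,\mathcal L(K,m),$$
*and the same holds for $T_i^{\rm lt}$. For $\bar R=0$ and $K\ge2$, the order is attained.*

The inequality follows by integrating Theorem 1. For the last assertion, put all vacancy and entry dates in Theorem 2 at $\tau_0$.

Pan and Gastwirth (2013a) use $\exp(-\sum_k r_{ik})$ rather than $\prod_k(1-r_{ik})$. With the jumps (2), this changes $\Delta(t)$ by at most $K/(2m)$. Indeed, telescoping bounds the difference for officer $i$ by $\sum_{k:t_k\le t}S_i^R(t_k)S^P_{i,k-1}r_{ik}^2/2$, and (2) and (c) bound the sum over $i$.

## 4. Least favorable promotion systems

Two constructions give Theorem 2. In both, $m$ is an integer, nobody retires and every eligible officer has weight one.

**Construction I.** Take three groups $\mathcal G_1,\mathcal G_2,\mathcal G_3$ of $2m$ officers each, and an integer $1\le j\le m$. The first $j$ vacancies are open to $\mathcal G_1\cup\mathcal G_2$, and the next $j$ to $\mathcal G_1\cup\mathcal G_3$. The chances of $\mathcal G_3$ are a convex function of the random number left in $\mathcal G_1$, so the formula understates them.

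**Construction II.** This construction has positive integer parameters $V$, $\nu$ and $Q$.

The first stage creates a pool of uncertain size. Take groups $\mathcal G_1,\mathcal G_2$ of $2m+2V$ officers each. Open $2V$ vacancies to both groups and then $V$ vacancies to $\mathcal G_1$ alone. The remaining members of $\mathcal G_1$ form the pool.

The second stage consists of $Q$ cycles of $\nu$ vacancies. Just before each vacancy, one newcomer joins the pool. At the end of a cycle, anyone who was in the pool at its beginning and is still waiting loses eligibility, as happens when a promotion list expires.

The logarithm arises in the second stage. When the pool has size $y$ near $2m$ and $\nu$ is about $2mb$, an officer waits through a whole cycle with probability about $\exp(-2mb/y)$. This probability changes by a constant factor when $y$ changes by only $m/b$. About $e^b/b$ cycles are enough for this sensitivity to affect the size of the pool, and $b$ can be of order $\log m$.

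## 5. Application

Pan and Gastwirth (2013a) report that 21 of 112 White-male lieutenants and 20 of 34 other lieutenants were promoted in Milwaukee. We do not have the individual records, so the following calculation ignores covariates, entry dates and retirement. It illustrates the need for (2) and is not a reanalysis of the case.

Applying the favored group's rate of $20/34$ to all 146 lieutenants gives about 86 promotions, although only 41 were made. The balanced formula gives each officer probability $41/146$, which is exact in this simplified setting. The White-male group then loses about 10.5 expected promotions, compared with about 44.9 at the favored group's rate.

With covariates, let $D(t)$ bound the absolute difference between a captain's and a lieutenant's pay at time $t$. Suppose that pay depends only on the officer, the date and the current status. For any set of plaintiffs, replacing $p_i$ by $q_i$ changes their total expected earnings by at most
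$$C\,\frac{K+\bar R}{m}\,\mathcal L(K,m)\int_{\tau_0}^{\tau_1}D(t)\,dt.$$
The proof gives $C=1600$, which is too large to be informative for a department of Milwaukee's size. In such a case the formula should be checked by simulating (1).

## 6. Discussion

Under conditions (a) to (c), competition for vacancies is compatible with a product formula for job tenures, provided that the baseline is balanced and the pools are deep. If $\bar R=O(K)$, the error per vacancy tends to zero as $m\to\infty$, uniformly in the length of the period and in the weights.

Theorem 1 compares two calculations made with the same weights and retirement distributions. It applies to fitted values as well as true ones, but it does not include the sampling error of the fit. It bounds a sum over officers and does not give a small relative error for each plaintiff. Like those of Pan and Gastwirth (2013a), the probabilities are not conditioned on a plaintiff's observed failure to be promoted. Vacancies created by the retirement of newly promoted captains are outside condition (a).

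The same process occurs in other fields. With weights in $\{0,1\}$, rule (1) is random greedy matching, in which each arriving vertex takes a uniformly chosen free neighbor. With general weights it is logit choice among single-unit products that sell out, a case of the dynamic substitution studied by Mahajan and van Ryzin (2001). Theorem 1 applies to both whenever condition (c) holds.

## Appendix

### A.1. A smoothed recursion

The sums $\sum_i\{S_i^R(t)-p_i(t)\}$ and $\sum_i\{S_i^R(t)-q_i(t)\}$ have nonnegative terms and are at most $K$. Hence $\Delta(t)\le2K$, which proves Theorem 1 for $m<8$ with $C=1600$. In A.1 to A.3 we assume $m\ge8$.

Fix $t$, and divide the history up to $t$ into steps $s=1,\ldots,\bar s$. Before each vacancy, and finally at $t$, there is one *retirement step* for each officer. At this step the officer, if not yet retired, retires with the conditional probability $\rho$ of doing so in the interval since the preceding vacancy. The first interval includes all earlier times. Each vacancy is a *vacancy step*.

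The state is $x=(x_0,x_1,\ldots,x_n)$. For $i\ge1$, $x_i$ indicates that officer $i$ is neither promoted nor retired. The coordinate $x_0$ counts those who retired without promotion. The initial state is $x^{\rm in}=(0,1,\ldots,1)$. At the step for vacancy $k$, write $r=(0,r_{1k},\ldots,r_{nk})$ and $z=r\cdot x$.

Let $p$ be the mean final state. Define $q^{(0)}=x^{\rm in}$. At a retirement step for officer $i$, obtain $q^{(s)}$ from $q^{(s-1)}$ by the linear map
$$F_s(x)=x+\rho x_i(e_0-e_i), \tag{4}$$
where $e_a$ is a unit vector. At a vacancy step, multiply each coordinate $a$ by $1-r_a$. By (2),
$$r\cdot q^{(s-1)}=1\quad\text{at every vacancy step}. \tag{5}$$
Writing $q=q^{(\bar s)}$, we have $p_i=p_i(t)$ and $q_i=q_i(t)$ for $i\ge1$.

The selection probability $r_ax_a/z$ is singular at $z=0$, so we smooth it. Put
$$N=\min(K/m,\,m^2),\qquad \eta=m^{-2},\qquad \gamma=2+\log_2(1+N).$$
For $z\ge0$, let
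$$v(z)=\{1-(2z-1)_+^2\}_+,\qquad h_0(z)=A\int_0^z v(y)^\gamma\,dy,$$
where $A$ is chosen so that $h_0(1)=1$. Since $v=1$ on $[0,1/2]$, we have $1\le A\le2$. Define
$$h(z)=(1-\eta)h_0(z)+\eta\,\frac z{1+z},\qquad f(z)=\frac{h(z)}z,$$
with $f(0)$ given by continuity.

**Lemma 1.** *The functions $h$ and $f$ are twice continuously differentiable on $[0,\infty)$, and:*

*(i) $0\le h\le1$, $h(1)=1-\eta/2$, $0<f\le2$, $f'\le0$ and $h'\ge\eta/(1+z)^2$;*

*(ii) $|f'|\le2f$ and $|f'|\le9/(1+z)^2$;*

*(iii) $|h''|\le8\gamma$ and $|h''|\le8\gamma h'+16\gamma/\{(1+N)(1+z)^2\}$.*

*Proof.* Since $\gamma\ge2$, the function $v^\gamma$ is continuously differentiable. The function $h_0$ is concave, is linear on $[0,1/2]$ and equals one on $[1,\infty)$. Thus $f_0=h_0/z$ is nonincreasing and equals $A$ on $[0,1/2]$. This gives the smoothness and (i).

For $z\ge1/2$ we have $|f_0'|=(f_0-h_0')/z\le f_0/z$. This is at most $2f_0$, and also at most $z^{-2}\le9/(1+z)^2$. The function $1/(1+z)$ satisfies both inequalities in (ii) as well, so (ii) follows.

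Next, $|h_0''|\le4A\gamma v^{\gamma-1}\le8\gamma$. Separating the cases $v\ge1/2$ and $v<1/2$ gives
$$|h_0''|\le8\gamma h_0'+16\gamma2^{-\gamma}I(z<1).$$
Now use $2^{-\gamma}=1/\{4(1+N)\}$ and $I(z<1)\le4/(1+z)^2$. The second derivative of $z/(1+z)$ is at most twice its first derivative in absolute value, and (iii) follows. ∎

At a vacancy step define
$$F_s(x)_a=x_a\{1-r_af(r\cdot x)\},\qquad a=0,\ldots,n. \tag{6}$$
Since $r_af\le1/4$, the maps (4) and (6) preserve the nonnegative orthant. For a vector $\zeta\in[0,1]^{n+1}$, let
$$u_s(x)=\zeta\cdot F_{\bar s}\circ\cdots\circ F_{s+1}(x),\qquad u_{\bar s}(x)=\zeta\cdot x.$$

### A.2. Derivatives of the recursion

**Lemma 2.** *For all $s$, all nonnegative $x$ and all coordinates $i,j$,*
$$0\le\partial_iu_s(x)\le1,\qquad |\partial_i\partial_ju_s(x)|\le\Gamma:=\frac{190}m\log(1+N).$$

*Proof.* It suffices to treat $u_0$, since the argument uses only that there are at most $K$ vacancy steps. Put $x^{(0)}=x$ and $x^{(s)}=F_s(x^{(s-1)})$.

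*First derivatives.* At a vacancy step let $z=r\cdot x^{(s-1)}$, and evaluate $f$, $h$ and their derivatives at $z$. Let $\pi_l=r_lx_l^{(s-1)}/z$; if $z=0$, take any probability vector $\pi$. Put
$$\alpha_a=r_az|f'|,\qquad \kappa_a=r_ah'.$$
Because $h'=f+zf'$, we have $\alpha_a+\kappa_a=r_af$. Differentiating (6) gives
$$\partial_aF_s(x^{(s-1)})_l=(1-r_af)I(a=l)+\alpha_a\pi_l.$$

These are the transition probabilities of a Markov chain $J$ with an additional absorbing state $\dagger$. From $a$, the chain *stays* with probability $1-r_af$, *moves* to a state drawn from $\pi$ with probability $\alpha_a$, and *dies*, by entering $\dagger$, with probability $\kappa_a$. At a retirement step, the Jacobian of (4) is also a transition matrix. Informally, $J$ follows an extra candidate and the officers displaced in turn by him.

Set $r_\dagger=\kappa_\dagger=\zeta_\dagger=0$. By the chain rule,
$$\partial_ix_a^{(s)}=\Pr(J_s=a\mid J_0=i),\qquad \psi_s(a):=\partial_au_s(x^{(s)})=E(\zeta_{J_{\bar s}}\mid J_s=a).$$
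With $\psi_s(\dagger)=0$, the process $\psi_s(J_s)$ is a martingale with values in $[0,1]$. This proves the first assertion.

*Second derivatives.* Let $J$ and $J'$ be independent copies started at $i$ and $j$. A second use of the chain rule gives
$$\partial_i\partial_ju_0(x)=\sum_sE\,B_s(J_{s-1},J'_{s-1}),\qquad B_s(a,b)=\partial_a\partial_b(\psi_s\cdot F_s)(x^{(s-1)}). \tag{7}$$
Here $\psi_s$ is held fixed in the differentiation, and $B_s=0$ if either argument is $\dagger$. Retirement steps are linear and contribute nothing.

At a vacancy step write $\psi=\psi_s$ and $g=\sum_l\pi_l\psi(l)$. Using $h''=2f'+zf''$, we obtain
$$B_s(a,b)=-r_ar_b\big[f'\{\psi(a)+\psi(b)-2g\}+h''g\big]. \tag{8}$$

If $N\le1$, then $N=K/m$ and $\gamma\le3$. Lemma 1 gives $|B_s|\le(8+24)/m^2$, so (7) is at most $32N/m\le\Gamma$ in absolute value. From now on let $N>1$.

All remaining sums are over vacancy steps, and $(a,b)$ stands for $(J_{s-1},J'_{s-1})$. Each chain dies at most once, so
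$$\sum_sE\kappa_a\le1,\qquad \sum_sE\kappa_b\le1. \tag{9}$$
The quantity $r_ar_b/(1+z)^2$ is at most $1/m^2$. By Lemma 1(i), it is also at most $\kappa_a/(m\eta)$. Therefore
$$\sum_sE\,\frac{r_ar_b}{(1+z)^2}\le\min(K/m^2,\,m)=\frac Nm. \tag{10}$$
Lemma 1(iii), (9) and (10) bound the second part of (8):
$$\sum_sE\,r_ar_b|h''g|\le\frac{8\gamma}m+\frac{16\gamma N}{(1+N)m}\le\frac{24\gamma}m. \tag{11}$$

*The interaction potential.* It remains to bound the first part of (8). Let $\varepsilon=1/N$, and define the even convex function $\phi$ by
$$\phi(0)=\phi'(0)=0,\qquad \phi''(y)=\frac1{|y|+\varepsilon}.$$
On $[-1,1]$ we have $0\le\phi\le\phi'(1)=\log(1+N)$. The difference $M_s=\psi_s(J_s)-\psi_s(J'_s)$ is a martingale in $[-1,1]$. Hence, at every step,
$$\delta_s=E\{\phi(M_s)\mid J_{s-1},J'_{s-1}\}-\phi(M_{s-1})\ge0,$$
and
$$\sum_sE\delta_s\le\log(1+N). \tag{12}$$

Condition on $(a,b)$ at a vacancy step, with neither state equal to $\dagger$. Put
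$$d=\max\{|\psi(a)-g|,\,|\psi(b)-g|\}\le1.$$
By symmetry, suppose that the maximum is attained at $a$. We claim that
$$\delta_s\ge\alpha_ad/12\qquad\text{if }d>\varepsilon. \tag{13}$$

Let $\mathcal E$ be the event that $J'$ stays and $J$ does not die. Its probability is $(1-r_bf)(1-\kappa_a)$. Given $\mathcal E$, the chain $J$ moves with probability $\theta=\alpha_a/(1-\kappa_a)$. If it stays, $M_s$ equals $y_0=\psi(a)-\psi(b)$. If it moves, $M_s$ has mean $y_1=g-\psi(b)$.

Apply Jensen's inequality to the destination of a move, then on the complement of $\mathcal E$, and finally to the two conditional means given $\mathcal E$ and its complement. This gives
$$\delta_s\ge\Pr(\mathcal E)\big[\theta\phi(y_1)+(1-\theta)\phi(y_0)-\phi\{\theta y_1+(1-\theta)y_0\}\big].$$
Now $|y_1-y_0|=d$, and both points lie in $[-2d,2d]$, where $\phi''\ge1/(3d)$. The bracket is therefore at least $\theta(1-\theta)d/6$. Also,
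$$\Pr(\mathcal E)\,\theta(1-\theta)=\alpha_a\,\frac{(1-r_bf)(1-r_af)}{1-\kappa_a}\ge\frac{\alpha_a}2.$$
This proves (13).

The first part of (8) is at most $2d\,r_ar_b|f'|$ in absolute value. If $d\le\varepsilon$, Lemma 1(ii) bounds it by $18\varepsilon r_ar_b/(1+z)^2$. If $d>\varepsilon$, Lemma 1(ii) and (13) bound it by
$$\frac4m\,r_afd=\frac4m(\alpha_a+\kappa_a)d\le\frac{48}m\delta_s+\frac4m(\kappa_a+\kappa_b).$$
The last expression is symmetric in the two chains. Summing with (9), (10) and (12), and adding (11), gives
$$|\partial_i\partial_ju_0(x)|\le\frac{18+48\log(1+N)+8+24\gamma}m\le\Gamma,$$
where the last inequality uses $\log(1+N)\ge\log2$. ∎

### A.3. Proof of Theorem 1

Let $X_s$ be the actual state after step $s$. Introduce a process $\tilde X_s$ with the same initial state and retirement dates but a different selection rule. In state $x$, it selects officer $a$ with probability $r_ax_af(r\cdot x)$, and it leaves the vacancy unfilled with probability $1-h(r\cdot x)$. At every step, the conditional mean of $\tilde X_s$ given its past is $F_s(\tilde X_{s-1})$.

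*Coupling.* The processes can be coupled so that $X_s\le\tilde X_s$ coordinatewise. Common retirements preserve this order. Suppose it holds before a vacancy. For each officer $a$ present in $X_{s-1}$ with $r_a>0$,
$$r_af(r\cdot\tilde X_{s-1})\le\frac{r_a}{r\cdot\tilde X_{s-1}}\le\frac{r_a}{r\cdot X_{s-1}}.$$
We may therefore arrange that whenever $\tilde X$ selects such an officer, $X$ selects the same one. This preserves the order, and so
$$\zeta\cdot p\le E(\zeta\cdot\tilde X_{\bar s}). \tag{14}$$

*Comparison with the smoothed recursion.* Put $\xi_s=\tilde X_s-F_s(\tilde X_{s-1})$, which has conditional mean zero. At a vacancy step, $\|\xi_s\|_1\le2$. At a retirement step for officer $i$,
$$E\|\xi_s\|_1^2=4\rho(1-\rho)E\tilde X_{s-1,i}.$$
This is at most four times the probability that $i$ retires in the interval concerned. Hence $\sum_sE\|\xi_s\|_1^2\le4(K+\bar R)$.

Since $u_{s-1}=u_s\circ F_s$, telescoping gives
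$$E(\zeta\cdot\tilde X_{\bar s})-u_0(x^{\rm in})=\sum_sE\big[u_s\{F_s(\tilde X_{s-1})+\xi_s\}-u_s\{F_s(\tilde X_{s-1})\}\big].$$
Expand each term by Taylor's theorem. The linear term has mean zero, and Lemma 2 bounds the remainder by $\Gamma\|\xi_s\|_1^2/2$. Thus
$$E(\zeta\cdot\tilde X_{\bar s})\le u_0(x^{\rm in})+2\Gamma(K+\bar R). \tag{15}$$

*Comparison with the balanced formula.* At retirement steps, $F_s(q^{(s-1)})=q^{(s)}$. At vacancy steps, (5) gives
$$\|F_s(q^{(s-1)})-q^{(s)}\|_1=1-h(1)=\eta/2.$$
By the first assertion of Lemma 2,
$$u_0(x^{\rm in})-\zeta\cdot q=\sum_s\big[u_s\{F_s(q^{(s-1)})\}-u_s(q^{(s)})\big]\le K\eta/2. \tag{16}$$

*Conclusion.* Take $\zeta_a=I(p_a>q_a)$ in (14) to (16). Then
$$\sum_{a=0}^n(p_a-q_a)_+\le2\Gamma(K+\bar R)+K\eta/2.$$
Retirement steps preserve the sum of the coordinates. At each vacancy the formula reduces this sum by exactly one, and the actual process reduces it by at most one. Consequently $\sum_ap_a\ge\sum_aq_a$, and
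$$\Delta(t)\le\|p-q\|_1\le2\sum_a(p_a-q_a)_+\le4\Gamma(K+\bar R)+K/m^2.$$
Finally, $\log(1+N)\le2\mathcal L(K,m)$ and $1/m\le2\mathcal L(K,m)$. This proves the theorem with $C=1600$. ∎

### A.4. Proof of Theorem 2

Let $m_0$ and $C_0$ be sufficiently large absolute constants, with $m_0$ an integer. Replacing $m$ by $\max(\lceil m\rceil,m_0)$ strengthens condition (c). It changes the required lower bound by at most a constant factor, because $\log(1+x/\theta)\ge\theta^{-1}\log(1+x)$ for $\theta\ge1$. We may thus assume that $m\ge m_0$ is an integer.

It also suffices to use at most $K$ vacancies. Each unused vacancy can be given its own pool of $m$ new officers, for which the formula is exact.

With weights in $\{0,1\}$, the formula multiplies each eligible officer's probability of remaining by $1-1/y$, where $y$ is the predicted pool size. Condition (c) holds if all predicted pool sizes are at least $m$.

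**Case 1: $K\le C_0m$.** Use Construction I with $j=\min(\lfloor K/2\rfloor,m)$. Every predicted pool has size at least $2m$. Let $Y$ be the number left in $\mathcal G_1$ after the first $j$ vacancies. The formula predicts $EY$ exactly, and the hypergeometric variance is
$$\operatorname{Var}(Y)=\frac j4\cdot\frac{4m-j}{4m-1}\ge\frac{3j}{16}.$$

Put $\chi(y)=2mj/(y+2m)$. The expected number promoted from $\mathcal G_3$ is $E\chi(Y)$, while the formula gives $\chi(EY)$. Since $\chi''\ge j/(16m^2)$ on $[0,2m]$,
$$\Delta(t_K)\ge E\chi(Y)-\chi(EY)\ge\frac{3j^2}{512m^2}.$$
This suffices, because $j\ge K/\max(3,C_0)$ and $\mathcal L(K,m)\le K/m$.

**Case 2: $K>C_0m$.** Use Construction II with
$$b=\tfrac12\log\min(K/m,\,m),\qquad \omega=m/b,\qquad \nu=\lceil2mb\rceil,\qquad V=\lfloor\min(K,\omega^2)/6\rfloor.$$
The number of cycles $Q$ is chosen below. By increasing $m_0$ and $C_0$, we can make $b$ exceed any given absolute constant. We can also ensure that $me^b=\min(\sqrt{Km},m^{3/2})$ is at most $\min(K,\omega^2)/12$. Hence $V\ge me^b$.

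*The first stage.* Let $H$ be the number of the first $2V$ vacancies that go to $\mathcal G_1$, and put $\xi=V-H$. The pool entering the second stage has size $Y_0=(2m+\xi)_+$, and its predicted size is $2m$. We have
$$E\xi=0,\qquad E\xi^2=\frac V2\cdot\frac{4m+2V}{4m+4V-1}\ge\frac V4,\qquad E\xi^4\le\frac{3V^2}4.$$
The last bound uses Theorem 4 of Hoeffding (1963): the mean of a continuous convex function of a sample total is no larger without replacement than with replacement. The comparison here is with a binomial $(2V,1/2)$ variable.

Since $V\le\omega^2/6$, it follows that
$$E\{\xi^2I(|\xi|\le\omega)\}\ge\frac V4-\frac{3V^2}{4\omega^2}\ge\frac V8,\qquad EY_0-2m\le\frac{E\xi^4}{(2m)^3}\le\frac V{64b^2m}. \tag{17}$$

*One cycle.* If a cycle starts with $y$ officers, each of its selections is made from $y+1$ candidates. The expected number who lose eligibility at its end is
$$\ell(y)=y\Big(\frac y{y+1}\Big)^\nu.$$
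The expected size of the next pool is therefore $G(y)=y-\ell(y)$. The predicted size also evolves by the map $G$. With $\sigma=1/(y+1)$,
$$\ell'(y)=(1-\sigma)^\nu(1+\nu\sigma)\in[0,1],\qquad \ell''(y)=\nu(\nu+1)\sigma^3(1-\sigma)^{\nu-1}\ge0.$$
Thus $G$ maps $[0,\infty)$ into itself and is increasing and concave, with slope at most one. Its iterates have the same properties.

Let $U$ be the $Q$-fold iterate of $G$, and let $Y_Q$ be the final pool size. The formula predicts the size $U(2m)$. Applying Jensen's inequality at each cycle gives
$$EY_Q\le EU(Y_0). \tag{18}$$

*Curvature of $U$.* For $y\in[2m-2\omega,\,2m+\omega]$, we have $\nu\sigma=b+O(1)$ and $\nu\sigma^2=O(1)$, with absolute constants. So there is an absolute constant $C_1\ge2$ such that, on this interval,
$$\ell\le C_1me^{-b},\qquad \ell'\le C_1be^{-b},\qquad \ell''\ge\frac{b^2e^{-b}}{C_1m}.$$
Take $Q=\lfloor e^b/(2C_1b)\rfloor$, which is at least $e^b/(4C_1b)$ for large $b$.

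Start from any $y_0\in[2m-\omega,\,2m+\omega]$, and put $y_{l+1}=G(y_l)$. Over $Q$ cycles the sequence decreases by at most $\omega$, so it stays in the larger interval. Moreover,
$$\prod_{l<Q}G'(y_l)\ge1-\sum_{l<Q}\ell'(y_l)\ge\tfrac12.$$
The chain rule now gives
$$-U''(y_0)=\sum_{l<Q}\ell''(y_l)\prod_{l<j<Q}G'(y_j)\prod_{j<l}G'(y_j)^2\ge\frac14\sum_{l<Q}\ell''(y_l)\ge\frac{c_2b}m,$$
where $c_2=1/(16C_1^2)$. The predicted pool sizes in both stages are at least $2m-\omega\ge m$, so condition (c) holds.

*The error.* By concavity and the curvature bound, for every $y\ge0$,
$$U(y)\le U(2m)+U'(2m)(y-2m)-\frac{c_2b}{2m}(y-2m)^2I(|y-2m|\le\omega).$$
Substitute $y=Y_0$, and use (17), (18) and $0\le U'\le1$. For large $b$,
$$U(2m)-EY_Q\ge\frac Vm\Big(\frac{c_2b}{16}-\frac1{64b^2}\Big)\ge\frac{c_2Vb}{32m}.$$
The left side is the sum of $q_i-p_i$ over the newcomers of the last cycle.

The construction uses $3V+Q\nu\le3V+me^b\le4V\le K$ vacancies. Run $\lfloor K/(4V)\rfloor\ge K/(8V)$ copies in succession on disjoint sets of officers, ending all eligibility in a copy when that copy finishes. Their errors add, so
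$$\Delta(t_K)\ge\frac{c_2Kb}{256m}.$$
Since $\mathcal L(K,m)=\log(1+e^{2b})\le3b$, the theorem follows. ∎
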